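\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Detection of Cooperative Interactions\\ on Graphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logistic regression model with pairwise interactions among $d$ uniform binary covariates defines an interaction graph. Xu, Qian, Liu, and Cui recovered acyclic graphs from $O(d\log d)$ samples and left graphs with cycles open. We show that, for interaction strengths in any fixed range, every graph with $m$ edges and maximum degree at most $c\sqrt m$ can be recovered exactly from $O(m\log d)$ samples. This bound does not grow with the degree and is optimal for $m\le d^{2-\delta}$. The degree condition is sharp up to the constant $c$, since at degree $\sqrt{2m}$ exact recovery can require $\exp(\Omega(m^{1/4}))$ samples.

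Thresholding the empirical influences already classifies all but a bounded number of pairs correctly, and all pairs when the coefficients are random. The exceptions are arithmetic: with equal coefficients, a path can have asymptotically the same influences as a cycle. We prove that such effects force the coefficients to lie near a lattice, and we use the lattice to correct the remaining errors.
\end{abstract}

\section{Introduction}
Let $\mathsf{x}_1,\ldots,\mathsf{x}_d$ be independent covariates, each uniform on $\{+1,-1\}$, and let the outcome $\mathsf{y}\in\{+1,-1\}$ satisfy
\begin{align}
\Pr(\mathsf{y}=+1\mid \mathsf{x}=x)=\sigma(Q(x)),\qquad Q(x):=\sum_{\{i,j\}\in E}\beta_{\{i,j\}}x_ix_j.\label{eq:model}
\end{align}
Here $\sigma(u):=\ee^u/(1+\ee^u)$, and $E$ is the set of all pairs from $V:=\{1,\ldots,d\}$. The \emph{interaction graph} $G=(V,I)$ has edge set $I:=\{e\in E:\beta_e\ne0\}$. The task is to find $G$ from independent samples of $(\mathsf{x},\mathsf{y})$.

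Fix $0<\lambda\le\mu$. Let $\cB=\cB(d,m,\Delta)$ be the set of vectors $\beta$ for which $m/2\le|I|\le m$, the maximum degree of $G$ is at most the integer $\Delta$, and $|\beta_e|\in[\lambda,\mu]$ for all $e\in I$. Let $n^*$ be the least sample size at which some estimator returns $G$ with probability at least $2/3$ for every $\beta\in\cB$.

Xu, Qian, Liu, and Cui \cite{xu} studied \eqref{eq:model} as a model for the joint action of risk factors on a disease. They attached to each pair a statistic called its \emph{influence}, and recovered any acyclic $G$ from $O(d\log d)$ samples by a maximum-weight spanning tree. Acyclicity is a severe restriction, as it already excludes three factors that interact with one another, and they posed its removal as an open problem. Our main result is that, for a constant $c=c(\lambda,\mu)>0$ and any fixed $\delta>0$,
\begin{align}
n^*&=O(m\log d) &&\text{if } \Delta\le c\sqrt m,\label{eq:main}\\
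n^*&=\Theta(m\log d) &&\text{if } 8m/d\le\Delta\le c\sqrt m \text{ and } m\le d^{2-\delta},\nonumber\\
n^*&\ge\exp(\mu m^{1/4}/2) &&\text{if } \sqrt{2m}\le\Delta<d \text{ and $m$ is large}.\nonumber
\end{align}
Thus neither cycles nor growing degrees raise the order of the sample complexity until the degree reaches order $\sqrt m$. By contrast, for Ising models with a fixed interaction strength, the sample complexity grows exponentially with the degree \cite{sw}.

The difficulty is that $Q$ is typically of size $\sqrt m$, so one edge affects only about a fraction $m^{-1/2}$ of the outcomes. General results do not reach this resolution. Even with Gaussian features and a known support, the maximum likelihood estimator needs order $m^{3/2}$ samples to exist at this signal strength \cite{clm}. Correlations with the outcome are known to be nearly proportional to the coefficients for independent features \cite{mors,alpv}, but the products $\mathsf{x}_i\mathsf{x}_j$ around a cycle are dependent. Diakonikolas and Kane \cite{dk} showed that low-order correlations robustly determine a polynomial threshold function, with an Ackermann-type dependence on the accuracy. Shanmugam \emph{et al.} \cite{skds} treat general interaction graphs by screening single covariates. Their test requires biased covariates, and its finite-sample guarantee is exponential in the number of relevant ones.

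We analyze the influences through the characteristic function of $Q$. Frequencies near zero contribute a multiple of $\beta_e$. The other frequencies contribute a term that we call \emph{resonant}, which is negligible except on boundedly many pairs. To prove this we combine the multiplicative inequality method of Bentkus and G\"otze \cite{bg} with Finner's inequality \cite{finner}, used as in \cite{lz} to reduce to complete bipartite graphs. To resolve the exceptional pairs we prove an inverse theorem in the spirit of Littlewood--Offord theory \cite{halasz,nguyen}, a local limit theorem, and a uniqueness theorem for Gaussian quadratic polynomials. A related split between smooth and arithmetically structured quadratic polynomials appears in \cite{ksss}.

Section~\ref{sec:inf} identifies all but boundedly many pairs from the influences, and Section~\ref{sec:level} identifies the rest. Section~\ref{sec:det} gives the algorithms and the upper and lower bounds on the sample size. Section~\ref{sec:ext} adds individual effects, and Section~\ref{sec:con} lists what remains open.

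\emph{Notation.} A \emph{polynomial} is real, multilinear, and of degree at most two, and is evaluated at $\mathsf{x}$ inside expectations. A \emph{form} is a polynomial with only quadratic terms. An \emph{integer} polynomial has integer coefficients. The graph of a polynomial $F$ consists of the pairs with a nonzero coefficient. We write $\|F\|:=(\E|F|^2)^{1/2}$, which is the Euclidean norm of the coefficients, and $\partial_jF$ for a partial derivative. For $a\in\{+1,-1\}^J$, the substitution $x_J=a$ turns $F$ into $F_a$. Constants in the theorems depend only on $\lambda$ and $\mu$ unless stated otherwise, and $c,C$ may change from line to line.

\section{Identification of Almost All Interactions from Influences}\label{sec:inf}
For $e=\{i,j\}$, define the signed influence
\begin{align*}
w_e:=\E[\mathsf{y}\mathsf{x}_i\mathsf{x}_j]=\Pr(\mathsf{y}=+1\mid\mathsf{x}_i=\mathsf{x}_j=+1)-\Pr(\mathsf{y}=+1\mid\mathsf{x}_i=+1,\mathsf{x}_j=-1).
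\end{align*}
The second equality holds because $Q$ is even. For acyclic $G$, the number $|w_e|$ is the influence of \cite{xu}. Put $\phi_e(t):=\E[\mathsf{x}_i\mathsf{x}_j\ee^{\ii tQ}]$. The classical identity $2\sigma(u)-1=2\int_0^\infty\sin(tu)/\sinh(\pi t)\,dt$ gives the first formula below, and the second defines the \emph{resonant influence}:
\begin{align}
w_e=2\int_0^\infty\frac{\operatorname{Im}\phi_e(t)}{\sinh\pi t}\,dt,\qquad r_e:=2\int_{m^{-1/4}}^\infty\frac{\operatorname{Im}\phi_e(t)}{\sinh\pi t}\,dt.\label{eq:fourier}
\end{align}
The function $\phi_e$ may have peaks far from the origin. The next proposition shows that their total width is small.

\begin{prop}[Narrow peaks]\label{prop:peaks}
Let the graph of $F$ have $M\ge1$ edges and maximum degree at most $\sqrt M/32$, and let the coefficients on its edges have absolute values in $[\lambda,\mu]$. For an arbitrary polynomial $U$, put $\Phi(t):=\sup_\ell|\E\ee^{\ii(tF+U+\ell)}|$, where $\ell$ ranges over real affine functions. Then, for all $t$ and all $\tau\ne0$,
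\begin{align}
\Phi(t)\Phi(t+\tau)\le C\Big(|\tau|+\frac1{|\tau|\sqrt M}\Big)^{32},\qquad \int_t^{t+1}\Phi^{1/4}\le\frac C{\sqrt M}.\label{eq:peaks}
\end{align}
\end{prop}
\begin{proof}
See Appendix~\ref{pf:peaks}.
\end{proof}

We record three consequences for $M=\Theta(m)$. If $U=0$, then $\Phi(0)=1$, so
\begin{align}
\Phi(t)\le C(1+|t|\sqrt m)^{-32}\ \text{ for }|t|\le m^{-1/4},\qquad \Phi(t)\le C|t|^{32}\ \text{ for }|t|\ge m^{-1/4}.\label{eq:decay}
\end{align}
Applying \eqref{eq:decay} to one factor $\Phi^{1/4}$ and \eqref{eq:peaks} to another, we get, for $U=0$ and $T\ge1$,
\begin{align}
\int_{[m^{-1/4},\infty)\setminus[1/T,T]}\frac{\Phi(t)^{1/2}}{\sinh\pi t}\,dt\le\frac C{T\sqrt m}.\label{eq:tail}
\end{align}
Finally, if $|h|=O(\Phi_1+\Phi_2)$ on a fixed bounded interval, with $\Phi_1,\Phi_2$ as in the proposition, then on that interval
\begin{align}
\int|h|=O\big(m^{-1/2}\sup|h|^{3/4}\big).\label{eq:dom}
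\end{align}

\begin{prop}[Direct influence]\label{prop:direct}
For every $\delta>0$ there is $c>0$ such that, if $\Delta\le c\sqrt m$, then for all $\beta\in\cB$ and $e\in E$,
\begin{align*}
\Big|w_e-r_e-\sqrt{\frac2\pi}\,\frac{\beta_e}{\|Q\|}\Big|\le\frac\delta{\sqrt m}.
\end{align*}
\end{prop}
\begin{proof}
See Appendix~\ref{pf:direct}.
\end{proof}

\begin{prop}[Resonant influence]\label{prop:res}
Let $\Delta\le\sqrt m/64$. Every $\beta\in\cB$ satisfies $\sum_{e\in E}r_e^4\le C/m^2$. If the graph is fixed and its coefficients are drawn independently from a fixed density on $[-\mu,-\lambda]\cup[\lambda,\mu]$, then the mean of $\sum_e|r_e|$ is at most $C'\ee^{-c'\sqrt m}$, where $c',C'>0$ depend on the density.
\end{prop}
\begin{proof}
See Appendix~\ref{pf:res}.
\end{proof}

Define
\begin{align}
\gamma:=\sqrt{\frac2{\pi m}}\,\frac\lambda\mu.\label{eq:gamma}
\end{align}
Since $\|Q\|\le\mu\sqrt m$, we have $\sqrt{2/\pi}\,|\beta_e|/\|Q\|\ge\gamma$ on every edge.

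\begin{thm}[All but boundedly many pairs]\label{thm:almost}
There are constants $c,K>0$ such that the following holds for $\Delta\le c\sqrt m$ and $\beta\in\cB$. At most $K$ pairs have $|r_e|>\gamma/8$. Every other pair satisfies $|w_e|\ge3\gamma/4$ if $e\in I$, and $|w_e|\le\gamma/4$ if $e\notin I$.
\end{thm}
\begin{proof}
Proposition~\ref{prop:res} bounds the number of exceptional pairs by $Cm^{-2}(8/\gamma)^4$, which is a constant. For the other pairs, apply Proposition~\ref{prop:direct} with $\delta=\gamma\sqrt m/8$.
\end{proof}

Exceptional pairs do occur. For $b>0$, put
\begin{align*}
b^*:=2\pi\sum_{j\ge0}\frac{(-1)^j}{\sinh\big((2j+1)\pi^2/(2b)\big)}>0.
\end{align*}
For instance, $b=2$ gives $b^*\approx1.07$.

\begin{prop}[A path that imitates a cycle]\label{prop:path}
Let $d=m\equiv2\pmod4$ tend to infinity. Let $\beta$ equal $b$ on each edge of the path $1,2,\ldots,d$. Let $\beta'$ equal $b+m^{-1/4}$ and $b-m^{-1/4}$ alternately along this path, and $b^*$ on the extra edge $\{1,d\}$. Then $\max_e|w_e(\beta)-w_e(\beta')|=o(m^{-1/2})$.
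\end{prop}
\begin{proof}
See Appendix~\ref{pf:path}.
\end{proof}

Influences known to any fixed multiple of $m^{-1/2}$ therefore do not determine $G$ in general, and exact recovery calls for further statistics.

\section{Identification of the Remaining Interactions from Level Sets}\label{sec:level}
The idea is that resonance occurs only if, after a few covariates are fixed, $Q$ is very close to a multiple of an integer polynomial $P$. Rounding the rescaled influences then reveals $P$. We show that the mean outcome on the level sets of $P$ determines the resonant influence.

The argument is by compactness, so we work with sequences of polynomials along which $m\to\infty$, and we suppress the index. A sequence $F$ is
\begin{itemize}
\item \emph{regular} if its graph has $\Theta(m)$ edges and maximum degree $o(\sqrt m)$, the coefficients on its edges are bounded and bounded away from zero, and its affine part has norm $o(\sqrt m)$;
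\item \emph{diffuse} if $\|F\|=O(1)$ and $\max_j\|\partial_jF\|\to0$;
\item \emph{near a lattice} if $\|F-\alpha P\|=O(1)$ for some integer polynomials $P$ and positive numbers $\alpha=\Theta(1)$.
\end{itemize}
If $F$ is regular, so is $F_a$ when $|J|$ is bounded or grows slowly enough. If $F$ is regular and near a lattice, then $P$ is regular, because the two graphs differ in $O(1)$ pairs. Define
\begin{align}
\cR(F):=2\int_{m^{-1/4}}^\infty\frac{\operatorname{Im}\E\ee^{\ii tF}}{\sinh\pi t}\,dt,\qquad\text{so that}\qquad r_{\{i,j\}}=\E_a[a_ia_j\cR(Q_a)]\label{eq:R}
\end{align}
whenever $i,j\in J$ and $a$ is uniform on $\{+1,-1\}^J$.

\begin{prop}[Lattice structure]\label{prop:lattice}
Let $Q$ be a regular sequence of forms. After passing to a subsequence, there are sets $J_0$ of bounded size for which the following holds along every further subsequence. If $J\supseteq J_0$ has bounded size, $a\in\{+1,-1\}^J$, and $\sqrt m\,|\cR(Q_a)|$ is bounded away from zero, then $Q_a$ is near a lattice.
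\end{prop}
\begin{proof}
See Appendix~\ref{pf:lattice}.
\end{proof}

\begin{prop}[Local limit]\label{prop:local}
Let $P$ be a regular sequence of integer polynomials. After passing to a subsequence, there is a progression $\Lambda=v_0+q\Z$ such that $\sqrt m\Pr(P=v)$ has a positive limit for each $v\in\Lambda$. If $U$ is diffuse and $\Cov(P,U)=o(\sqrt m)$, then
\begin{align}
\sup_t\big|\E\ee^{\ii(tP+U)}-\E\ee^{\ii tP}\,\E\ee^{\ii U}\big|\to0.\label{eq:factor}
\end{align}
If in addition $U$ converges in law, then for each $v\in\Lambda$ its conditional law given $P=v$ has the same limit.
\end{prop}
\begin{proof}
See Appendix~\ref{pf:local}.
\end{proof}

\begin{prop}[Uniqueness]\label{prop:unique}
Let $\mathsf{u},\mathsf{u}'$ be limits in law of diffuse sequences. Each of them is either constant or free of atoms. If $\alpha,\alpha'>0$ and $\E\sigma(\alpha v+\mathsf{u})=\E\sigma(\alpha'v+\mathsf{u}')$ for all $v$ in a progression $v_0+q\Z$, then
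\begin{align*}
\frac{\E\ee^{\ii\tau\mathsf{u}/\alpha}}{\alpha\sinh(\pi\tau/\alpha)}=\frac{\E\ee^{\ii\tau\mathsf{u}'/\alpha'}}{\alpha'\sinh(\pi\tau/\alpha')}\qquad\text{for all }\tau>0.
\end{align*}
\end{prop}
\begin{proof}
See Appendix~\ref{pf:unique}.
\end{proof}

We now define the statistics. Let $\hat w\in\mathbb{R}^E$, and let $L$ be a positive integer. For an integer $1\le\kappa\le L\sqrt m$ and an assignment $a$ on $J$, substitute $x_J=a$ in $\kappa\sum\hat w_{\{i,j\}}x_ix_j$, collect terms, and round each coefficient to a nearest integer. Call the result $P_{\kappa,a}$. Let $\cS_L(\hat w)$ be the family of all events
\begin{align*}
\{\mathsf{x}_J=a,\ \mathsf{x}_{J'}=b,\ P_{\kappa,a}(\mathsf{x})=v\},
\end{align*}
where $J,J'$ are disjoint sets of size at most $L$, and $v$ is an integer with $|v|\le L$. For fixed $L$ this family has $d^{O(1)}$ members.

\begin{thm}[All pairs]\label{thm:sep}
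There are constants $c,\eta,L>0$ such that the following holds for $\Delta\le c\sqrt m$. Suppose that $\beta,\beta'\in\cB$, that both $w(\beta)$ and $w(\beta')$ are within $\eta/\sqrt m$ of $\hat w$ in every coordinate, and that
\begin{align}
\big|\E_\beta[\mathsf{y}\mathbf{1}_S]-\E_{\beta'}[\mathsf{y}\mathbf{1}_S]\big|\le2\eta/\sqrt m\qquad\text{for all }S\in\cS_L(\hat w).\label{eq:agree}
\end{align}
Then $\beta$ and $\beta'$ have the same interaction graph.
\end{thm}

\begin{proof}
Otherwise, for each $\nu\ge1$ there is a counterexample with $L=\nu$ and $c=\eta=4^{-\nu}$. The corresponding sequences $Q,Q'$ are regular. We pass to subsequences freely.

\emph{Step 1: Locating a resonance.} Let $e$ be an edge of exactly one of the two graphs. Since $w_e(\beta)-w_e(\beta')=o(\gamma)$, Proposition~\ref{prop:direct} gives $|r_e(\beta)-r_e(\beta')|\ge\gamma/2$. Let $J$ be the union of $e$ and the two sets that Proposition~\ref{prop:lattice} provides for $Q$ and $Q'$. By \eqref{eq:R}, there is an assignment $a$ on $J$ such that $F:=Q_a$ and $F':=Q'_a$ satisfy
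\begin{align}
|\cR(F)-\cR(F')|\ge\gamma/2.\label{eq:gap}
\end{align}
By symmetry, assume $|\cR(F)|\ge\gamma/4$. Then $\|F-\alpha P_0\|=O(1)$ for integer polynomials $P_0$ and some $\alpha=\Theta(1)$.

\emph{Step 2: Rounding.} Let $\kappa$ be an integer nearest to $\sqrt{\pi/2}\,\|Q\|/\alpha$, so that eventually $1\le\kappa\le L\sqrt m$. By Propositions~\ref{prop:direct} and \ref{prop:res},
\begin{align*}
\kappa\hat w_f=\beta_f/\alpha+\kappa r_f+o(1)\ \text{ uniformly in }f\in E,\qquad\sum_f(\kappa r_f)^4=O(1).
\end{align*}
After the substitution $x_J=a$, each coefficient is a signed sum of boundedly many numbers $\kappa\hat w_f$, and each $f$ enters only one coefficient. These coefficients therefore differ from those of $P_0$ by $O(1)$, and by less than $1/2$ with $O(1)$ exceptions. Hence $P:=P_{\kappa,a}$ satisfies $\|F-\alpha P\|=O(1)$ and is regular.

After changing $\alpha$ by $O(m^{-1/2})$, we can write
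\begin{align*}
F=\alpha P+U,\qquad F'=\alpha'P+\omega U',\qquad\Cov(P,U)=\Cov(P,U')=0.
\end{align*}
Here $\|U\|=O(1)$, $\alpha'=O(1)$, and $\omega:=\max(1,\|F'-\alpha'P\|)$, so $\|U'\|\le1$. We may assume that $\alpha\to\alpha_\infty>0$, $\alpha'\to\alpha'_\infty$, and $\omega\to\omega_\infty\in[1,\infty]$.

\emph{Step 3: Making the remainders diffuse.} Let $J'\subseteq V\setminus J$ consist of the $k$ indices with the largest $\|\partial_jU\|$ and the $k$ indices with the largest $\|\partial_jU'\|$. Let $k\to\infty$ so slowly that $|J|+|J'|\le\nu$, and that the terms of $P,F,F'$ meeting $J'$ have norm $o(\sqrt m)$ after any substitution $x_{J'}=b$. Then $P_b,F_b,F'_b$ are regular.

We use Bonami's inequality \cite{od}, which gives $\E H^4\le9^r\|H\|^4$ for $H$ of degree $r$. For uniform $b$ we have $\E_b\|U_b\|^2=\|U\|^2$ and
\begin{align*}
\E_b\sum_{j\notin J'}\|\partial_jU_b\|^4\le9\sum_{j\notin J'}\|\partial_jU\|^4=O(1/k),
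\end{align*}
and likewise for $U'$. So from any sets of assignments whose probabilities are bounded away from zero, we can choose $b$ such that $U_b$ and $U'_b$ are diffuse.

Consider any such choice. The covariances of $P_b$ with $U_b$ and $U'_b$ are $o(\sqrt m)$ by Cauchy--Schwarz, since the substitution affects only terms that are affine or meet $J'$. We may assume that $U_b,U'_b$ converge in law to $\mathsf{u},\mathsf{u}'$. Apply Proposition~\ref{prop:local} to $P_b$. For fixed $v\in\Lambda$, the event $\{\mathsf{x}_J=a,\mathsf{x}_{J'}=b,P=v\}$ eventually belongs to $\cS_L(\hat w)$ and has probability $\Omega(2^{-\nu}/\sqrt m)$. Dividing \eqref{eq:agree} by this probability gives
\begin{align}
\E\sigma(\alpha_\infty v+\mathsf{u})=\lim\E[\sigma(\alpha'v+\omega U'_b)\mid P_b=v],\qquad v\in\Lambda.\label{eq:curves}
\end{align}
The left side is strictly increasing in $v$.

\emph{Step 4: The case $\omega_\infty=\infty$.} Here $\E_b\|U'_b\|^2=1$ and $\E_b\|U'_b\|^4\le81$. By the Paley--Zygmund inequality, we can choose $b$ in Step 3 with $\|U'_b\|^2\ge1/2$. Fourth moments are bounded, so $\E(\mathsf{u}')^2\ge1/2$, and Proposition~\ref{prop:unique} gives $\Pr(\mathsf{u}'=0)=0$. The right side of \eqref{eq:curves} then equals $\Pr(\mathsf{u}'>0)$ for every $v\in\Lambda$, a contradiction.

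\emph{Step 5: The case $\omega_\infty<\infty$.} The numbers $\cR(F_b)-\cR(F'_b)$ are $O(\gamma)$ by \eqref{eq:tail}, and their mean is $\cR(F)-\cR(F')$. By \eqref{eq:gap}, we can choose $b$ in Step 3 with
\begin{align}
|\cR(F_b)-\cR(F'_b)|\ge\gamma/4.\label{eq:gap2}
\end{align}
The right side of \eqref{eq:curves} is now $\E\sigma(\alpha'_\infty v+\omega_\infty\mathsf{u}')$. It follows that $\alpha'_\infty>0$, and Proposition~\ref{prop:unique} applies to $\mathsf{u}$ and $\omega_\infty\mathsf{u}'$.

Substitute $\tau=\alpha t$ in $\cR(F_b)$ and $\tau=\alpha't$ in $\cR(F'_b)$. By \eqref{eq:tail}, for each fixed large $T$,
\begin{align*}
|\cR(F_b)-\cR(F'_b)|\le\frac C{T\sqrt m}+2\int_{1/T}^T\bigg|\frac{\E\ee^{\ii\tau(P_b+U_b/\alpha)}}{\alpha\sinh(\pi\tau/\alpha)}-\frac{\E\ee^{\ii\tau(P_b+\omega U'_b/\alpha')}}{\alpha'\sinh(\pi\tau/\alpha')}\bigg|\,d\tau.
\end{align*}
By \eqref{eq:factor} and Proposition~\ref{prop:unique}, the integrand tends to zero along every sequence $\tau\in[1/T,T]$, and hence uniformly. By \eqref{eq:dom}, applied with $F_b/\alpha$ and $F'_b/\alpha'$, the integral is $o(m^{-1/2})$. For large $T$ this contradicts \eqref{eq:gap2}.
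\end{proof}

\section{Detection from Finite Samples}\label{sec:det}
Let $(\mathsf{x}[t],\mathsf{y}[t])$, $t=1,\ldots,n$, be independent samples. The first algorithm runs in time $O(nd^2)$.

\begin{center}
\begin{tabular}{p{0.85\textwidth}}
\hline\hline
\textbf{Algorithm 1}\\ \hline
\textbf{Input:} the samples and $(m,\lambda,\mu)$.\\
1\quad For each pair, compute $\hat w_{\{i,j\}}=\frac1n\sum_t\mathsf{y}[t]\mathsf{x}_i[t]\mathsf{x}_j[t]$.\\
2\quad Return $\hat I=\{e:|\hat w_e|>\gamma/2\}$, with $\gamma$ as in \eqref{eq:gamma}.\\
\hline\hline
\end{tabular}
\end{center}

\begin{thm}\label{thm:alg1}
Let $c,K$ be as in Theorem~\ref{thm:almost}. Let $\Delta\le c\sqrt m$, $\beta\in\cB$, $0<\epsilon<1$, and
\begin{align*}
n\ge16\pi\frac{\mu^2}{\lambda^2}\,m\log\frac{d^2}\epsilon.
\end{align*}
With probability at least $1-\epsilon$, Algorithm~1 misclassifies at most $K$ pairs. If the coefficients are random as in Proposition~\ref{prop:res}, then $\hat I=I$ with probability at least $1-\epsilon-C'\ee^{-c'\sqrt m}$, where $c',C'>0$ depend on the density.
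\end{thm}
\begin{proof}
By Hoeffding's inequality and a union bound, $\max_e|\hat w_e-w_e|<\gamma/4$ except with probability $d^2\ee^{-n\gamma^2/32}\le\epsilon$. On this event, Theorem~\ref{thm:almost} shows that only pairs with $|r_e|>\gamma/8$ can be misclassified. For random coefficients, Proposition~\ref{prop:res} and Markov's inequality bound the probability that such a pair exists.
\end{proof}

The second algorithm uses the constants $\eta$ and $L$ of Theorem~\ref{thm:sep}.

\begin{center}
\begin{tabular}{p{0.85\textwidth}}
\hline\hline
\textbf{Algorithm 2}\\ \hline
\textbf{Input:} the samples and $(m,\Delta,\lambda,\mu)$.\\
1\quad Compute $\hat w$ from the first half of the samples.\\
2\quad For each $S\in\cS_L(\hat w)$, compute the mean $\hat y_S$ of $\mathsf{y}\mathbf{1}_S$ over the second half.\\
3\quad Return the graph of any $\beta'\in\cB$ such that $|w_e(\beta')-\hat w_e|$ and $|\E_{\beta'}[\mathsf{y}\mathbf{1}_S]-\hat y_S|$ are at most $\eta/\sqrt m$ for all $e$ and $S$. Report failure if there is none.\\
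\hline\hline
\end{tabular}
\end{center}

\begin{thm}[Exact recovery]\label{thm:main}
There are constants $c,C>0$ such that the following holds. If $\Delta\le c\sqrt m$, $0<\epsilon<1$, and $n\ge Cm\log(d/\epsilon)$, then for every $\beta\in\cB$, Algorithm~2 returns $G$ with probability at least $1-\epsilon$.
\end{thm}
\begin{proof}
The family $\cS_L(\hat w)$ has $d^{O(1)}$ members and is independent of the second half of the samples. By Hoeffding's inequality, the true $\beta$ satisfies all the constraints in Step 3 except with probability $d^{O(1)}\exp(-\lfloor n/2\rfloor\eta^2/(2m))\le\epsilon$. When it does, Theorem~\ref{thm:sep} shows that every feasible $\beta'$ has graph $G$.
\end{proof}

Neither the sample size nor the degree condition can be improved in order. The second bound below compares a clique with a clique missing one edge, as \cite{sw} does for Ising models.

\begin{thm}[Converse]\label{thm:lower}
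If $d\ge12$ and $8m/d\le\Delta<d$, then $n^*\ge\frac23m\log_2\frac{d^2}{8m}-1$. If $\sqrt{2m}\le\Delta<d$ and $m$ is sufficiently large, then $n^*\ge\exp(\mu m^{1/4}/2)$.
\end{thm}
\begin{proof}
Build a graph of maximum degree at most $\Delta$ by adding $m$ edges one at a time. At most $2m/\Delta\le d/4$ vertices ever reach degree $\Delta$, so each step offers at least $\binom{\lceil3d/4\rceil}2-m\ge d^2/8$ choices. This yields at least $(d^2/(8m))^m$ graphs. Choose one uniformly and give its edges coefficient $\lambda$. The covariates are independent of the graph, so $n$ samples carry at most $n$ bits about it. Fano's inequality gives the first claim.

For the second claim, let $r$ be the largest integer for which $k:=r^2+r$ satisfies $\binom k2\le m$. Then $r\sim(2m)^{1/4}$. Let $Q$ have coefficient $\mu$ on each edge of a $k$-clique, and obtain $Q'$ by deleting one edge. Both models belong to $\cB$ for large $m$. We have $Q=\frac\mu2((x_1+\cdots+x_k)^2-k)$, and every perfect square is at distance at least $r$ from $k$. Thus $Q$ and $Q'$ always have the same sign and absolute value at least $\mu(r/2-1)$. The laws of $n$ samples are therefore within total variation distance $n\ee^{-\mu(r/2-1)}$. Recovery requires this distance to be at least $1/3$.
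\end{proof}

\section{Extension to Individual Effects}\label{sec:ext}
Now add $\sum_i\beta_ix_i$ to $Q$. Following \cite{xu}, form a graph $\tilde G$ by joining a new vertex $0$ to each $i$ with $\beta_i\ne0$. For each sample, draw an independent uniform sign $\mathsf{x}_0$ and replace every $\mathsf{x}_i$ by $\mathsf{x}_0\mathsf{x}_i$. The new samples follow \eqref{eq:model} with graph $\tilde G$. Hence Theorems~\ref{thm:alg1} and \ref{thm:main} recover both kinds of effects whenever the enlarged model satisfies their hypotheses.

This reduction allows only $c\sqrt m$ individual effects. Algorithm~1 tolerates many more, for instance one at every endpoint of an edge. Suppose that there are at most $2m$ individual effects, each with $|\beta_i|\le\mu$. The proofs of Proposition~\ref{prop:direct} and of the first claim of Proposition~\ref{prop:res} cover this case, and $\|Q\|\le\mu\sqrt{3m}$. So Algorithm~1, run with $\gamma/\sqrt3$ and three times as many samples, still misclassifies only a bounded number of pairs.

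\section{Concluding Remarks}\label{sec:con}
Interaction graphs of maximum degree up to $c\sqrt m$ can be recovered exactly from $O(m\log d)$ samples, however many cycles they contain. Three questions remain. First, Step 3 of Algorithm~2 is an exhaustive search. Our polynomial-time guarantee is exact for random coefficients but allows $K$ errors in the worst case, and we do not show how to remove them efficiently. Second, the constants in Theorem~\ref{thm:main} come from compactness and are not explicit. Third, the degree condition is sharp only in the worst case. Stars violate it but are recoverable by \cite{xu}, and it would be useful to know which other graphs with hubs admit the bound \eqref{eq:main}.

\appendices
\section{Proof of the Propositions}

\subsection{Proof of Proposition~\ref{prop:peaks}}\label{pf:peaks}
Let $u,v,v'$ be independent uniform sign vectors. Two applications of Cauchy--Schwarz give, for any real functions $f,g$ and real numbers $\theta_{ij}$,
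\begin{align}
\Big|\E\exp\ii\Big(f(u)+g(v)+\sum_{i,j}\theta_{ij}u_iv_j\Big)\Big|^4\le\E\prod_i\cos^2\Big(\sum_j\theta_{ij}(v_j-v'_j)\Big).\label{eq:box}
\end{align}

Write $\beta_{ij}$ for the quadratic coefficients of $F$, and put $D:=\lfloor\sqrt M/32\rfloor\ge1$. Let $A$ be the set of coordinates where two independent copies $\mathsf{x},\mathsf{x}'$ agree. Given $A$, we have $\mathsf{x}=(u,v)$ and $\mathsf{x}'=(u,-v)$ with $u,v$ independent and uniform. In
\begin{align*}
(tF+U+\ell)(\mathsf{x})+((t+\tau)F+U+\ell')(\mathsf{x}'),
\end{align*}
the terms of $U$ that involve both $u$ and $v$ cancel. This sum therefore has the form in \eqref{eq:box}, with $\theta_{ij}=-\tau\beta_{ij}$.

Finner's inequality \cite{finner} states that $\E\prod_if_i\le\prod_i(\E f_i^D)^{1/D}$ for nonnegative functions of independent variables, provided that each variable enters at most $D$ of the functions. We apply it to the right side of \eqref{eq:box}. Let $Z$ be a sum of $2D$ independent signs, and put $\rho(\theta):=\E\cos^{2D}(\theta Z)$. Since $\cos^{2D}y=\E\ee^{\ii yZ}$, H\"older's inequality gives
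\begin{align*}
\E\cos^{2D}\Big(\sum_j\theta_{ij}(v_j-v'_j)\Big)=\E\prod_j\cos^2(\theta_{ij}Z)\le\prod_j\rho(\theta_{ij})^{1/D}.
\end{align*}
So the right side of \eqref{eq:box} is at most $\prod\rho(\tau\beta_{ij})^{1/D^2}$, where the product is over the edges leaving $A$. The number of these edges has mean $M/2$, and the squared degrees sum to at most $2MD$. The bounded differences inequality gives
\begin{align}
\Pr(\text{fewer than $M/4$ edges leave }A)\le\ee^{-M/(16D)}\le\ee^{-2\sqrt M}.\label{eq:cut}
\end{align}
As $M/(4D^2)\ge256$ and $\rho\le1$, we obtain
\begin{align}
\Phi(t)\Phi(t+\tau)\le\max_{\beta_{ij}\ne0}\rho(\tau\beta_{ij})^{32}+\ee^{-2\sqrt M}.\label{eq:rho}
\end{align}

To estimate $\rho$, let $0<\theta\le1/2$, and cut the line into intervals of length $\pi/\theta$ centered at the multiples of $\pi/\theta$. Since $\cos y\le\ee^{-y^2/2}$ for $|y|\le\pi/2$, the sum of $\cos^{2D}(\theta z)$ over the even integers in one interval is at most $1+1/(\theta\sqrt D)$. The mass function of $Z$ on the even integers is unimodal and at most $D^{-1/2}$. Each interval contains at least $1/\theta$ even integers. Comparing each interval other than the central three with its inner neighbor, we see that the maxima of the mass function over the intervals sum to at most $3D^{-1/2}+\theta$. Hence
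\begin{align*}
\rho(\theta)\le\Big(1+\frac1{\theta\sqrt D}\Big)\Big(\frac3{\sqrt D}+\theta\Big)\le5\Big(\theta+\frac1{\theta D}\Big).
\end{align*}
The final bound is trivial for $\theta>1/2$. Together with \eqref{eq:rho} and $|\tau|+1/(|\tau|\sqrt M)\ge2M^{-1/4}$, it proves the first inequality in \eqref{eq:peaks}.

That inequality shows that, for $0<z\le1$, two points of $\{\Phi\ge z^4\}$ are at distance either at least $cz^{1/4}$ or at most $Cz^{-1/4}/\sqrt M$. Cut a unit interval into $O(z^{-1/4})$ pieces shorter than the first distance. It follows that the set meets the interval in measure at most $Cz^{-1/2}/\sqrt M$. Integration over $z$ proves the second inequality.

\subsection{Proof of Proposition~\ref{prop:direct}}\label{pf:direct}
We use a variant of the central limit theorem for quadratic forms \cite{dejong}, proved in Appendix~\ref{pf:clt}.

\begin{lemma}\label{lem:clt}
Let $X=\frac12x^{\top}Mx+p^{\top}x$, where $M$ is symmetric with zero diagonal. Suppose that $\|X\|=1$, $\|M\|_{\rm op}\to0$, and $\|p\|_\infty\to0$. Let $\|U\|=O(1)$ and $\Cov(X,U)\to0$, and assume that $p=0$ or $U=0$. Then
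\begin{align*}
\E\ee^{\ii(\tau X+U)}-\ee^{-\tau^2/2}\,\E\ee^{\ii U}\to0\quad\text{locally uniformly in }\tau.
\end{align*}
\end{lemma}

The operator norm of a symmetric matrix is at most its largest absolute row sum. So the lemma applies to $F/\|F\|$ for any regular $F$, after its negligible affine part is discarded. With $U=0$ it also applies to the models of Section~\ref{sec:ext}.

It suffices to show that the error in the proposition is $o(m^{-1/2})$ along any sequence of models and pairs $e=\{i,j\}$ with $\Delta=o(\sqrt m)$. Write $Q=\beta_ex_ix_j+x_ih_i+x_jh_j+Q_0$, where $h_i,h_j,Q_0$ do not involve $x_i,x_j$. Then $\|h_i\|^2$ and $\|h_j\|^2$ are $O(\Delta)$. Averaging over $\mathsf{x}_i,\mathsf{x}_j$ gives
\begin{align}
\phi_e(t)=\ii\sin(t\beta_e)\,\E[\ee^{\ii tQ_0}\cos(th_i)\cos(th_j)]-\cos(t\beta_e)\,\E[\ee^{\ii tQ_0}\sin(th_i)\sin(th_j)].\label{eq:split}
\end{align}
Condition on the covariates adjacent to $i$ or $j$. This fixes $h_i,h_j$ and leaves at least $m/2-2\Delta(\Delta+1)\ge m/4$ edges. By \eqref{eq:decay}, for $0<t\le m^{-1/4}$ the conditional mean of $\ee^{\ii tQ_0}$ has modulus at most $C(1+t\sqrt m)^{-32}$.

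The second term in \eqref{eq:split} is thus at most $Ct^2\Delta(1+t\sqrt m)^{-32}$ in modulus. It contributes $O(\Delta/m)=o(m^{-1/2})$ to $w_e-r_e$. In the first term put $t=\tau/\|Q\|$. Since $\|Q-Q_0\|=o(\sqrt m)$, Lemma~\ref{lem:clt} shows that the expectation tends to $\ee^{-\tau^2/2}$. It is also bounded by $C(1+\tau)^{-32}$. By dominated convergence, the first term contributes
\begin{align*}
\frac{2\beta_e}{\pi\|Q\|}\int_0^\infty\ee^{-\tau^2/2}\,d\tau+o(m^{-1/2})=\sqrt{\frac2\pi}\,\frac{\beta_e}{\|Q\|}+o(m^{-1/2}).
\end{align*}

\subsection{Proof of Proposition~\ref{prop:res}}\label{pf:res}
Take $F=Q$ and $U=0$ in Proposition~\ref{prop:peaks}. Since $x_ix_j=-\ee^{\ii\pi(x_i+x_j)/2}$, we have $|\phi_e|\le\Phi$. Parseval's identity gives $\sum_e|\phi_e|^2\le1$, so $\sum_e|\phi_e|^4\le\Phi^2$. By Minkowski's inequality and \eqref{eq:tail} with $T=1$,
\begin{align*}
\Big(\sum_er_e^4\Big)^{1/4}\le2\int_{m^{-1/4}}^\infty\frac{\Phi(t)^{1/2}}{\sinh\pi t}\,dt\le\frac C{\sqrt m}.
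\end{align*}

For random coefficients, let $\zeta$ be the characteristic function of their density. It satisfies $|\zeta(t)|\le\exp(-c'\min(t^2,1))$. Write $|\phi_e(t)|^2$ as an expectation over two copies of $\mathsf{x}$, and average over $\beta$ first. Each edge that leaves the agreement set contributes a factor of modulus $|\zeta(2t)|$. By \eqref{eq:cut}, the mean of $|\phi_e(t)|^2$ is $O(\ee^{-c'\sqrt m})$ for all $t\ge m^{-1/4}$. Also $r_e=0$ if $e$ contains an isolated vertex, which leaves at most $2m^2$ pairs. Integrating in \eqref{eq:fourier}, summing over these pairs, and decreasing $c'$ proves the claim.

\subsection{Proof of Proposition~\ref{prop:path}}\label{pf:path}
Choose $\lambda,\mu$ with $b,b^*\in(\lambda,\mu)$. By \eqref{eq:tail} and \eqref{eq:dom}, $r_e=o(m^{-1/2})$ whenever $\phi_e\to0$ uniformly on each interval $[1/T,T]$.

The path has $k=m-1$ edges, and the products along them are independent. A pair at distance $l$ has $\phi_e(t)=(\ii\sin bt)^l(\cos bt)^{k-l}$. For $l<k$ its modulus is at most $\binom kl^{-1/2}\le k^{-1/2}$. For the two endpoints, $\operatorname{Im}\phi_e(t)=\sin^k(bt)$. The peak of this function at $(2j+1)\pi/(2b)$ has integral asymptotic to $(-1)^j\sqrt{2\pi/k}/b$. Hence $r_{\{1,d\}}=\sqrt{2/\pi}\,b^*/\|Q\|+o(m^{-1/2})$.

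For the cycle, expand $\ee^{\ii tQ'}$ as a product over the edges. Exactly two edge sets contribute to $\phi_e$, so $|\phi_e(t)|\le2\prod_f\max(|\cos t\beta'_f|,|\sin t\beta'_f|)$. For $t\in[1/T,T]$ and large $m$, one of the numbers $t(b\pm m^{-1/4})$ is at distance at least $m^{-1/4}/T$ from $\frac\pi2\Z$. The product is therefore $\exp(-\Omega(\sqrt m))$, and all resonant influences are $o(m^{-1/2})$. Since $\|Q'\|\sim\|Q\|$, Proposition~\ref{prop:direct} completes the proof.

\subsection{Proof of Proposition~\ref{prop:lattice}}\label{pf:lattice}
We need three lemmas, proved in Appendices~\ref{pf:inverse}--\ref{pf:rational}. Write $\langle y\rangle$ for the distance from $y$ to $\pi\Z$.

\begin{lemma}\label{lem:inverse}
For each $\delta>0$ there are positive integers $q,C$, depending only on $\delta$, with the following property. If a polynomial $F$ with quadratic coefficients $\theta_e$ satisfies $|\E\ee^{\ii F}|\ge\delta$, then $\sum_{e\cap J=\emptyset}\langle q\theta_e\rangle^2\le C$ for some set $J$ of at most $C$ vertices.
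\end{lemma}

\begin{lemma}\label{lem:arcs}
Let $P$ be a regular sequence of integer polynomials, let $\|U\|=O(1)$, and let $\delta>0$. There is a positive integer $q$ such that every $t$ with $|\E\ee^{\ii(tP+U+\ell)}|\ge\delta$ for some affine $\ell$ lies within $O(m^{-1/2})$ of $(2\pi/q)\Z$.
\end{lemma}

\begin{lemma}\label{lem:rational}
Fix a positive integer $q$. Let $\psi=\exp(2\pi\ii P/q+\ii\ell)$ for a sequence of integer forms $P$ and real affine functions $\ell=\ell_0+\sum_j\ell_jx_j$, and let $\|U\|=O(1)$.
\begin{enumerate}
\item[(a)] If $|\E\psi\ee^{\ii U}|$ is bounded away from zero, then $\sum_{j\ge1}\langle2q\ell_j\rangle^2=O(1)$.
\item[(b)] If all $\ell_j\in(2\pi/q)\Z$ and $U$ is diffuse, then $\E\psi\ee^{\ii U}-\E\psi\,\E\ee^{\ii U}\to0$.
\end{enumerate}
\end{lemma}

Let $Q^J$ denote $Q$ with all terms meeting $J$ deleted. If along some subsequence there are sets $J_0$ of bounded size such that $Q^{J_0}$ is near a lattice, pass to that subsequence. Otherwise put $J_0=\emptyset$.

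Let $J$ and $a$ be as in the proposition. By \eqref{eq:tail} and \eqref{eq:dom}, there are fixed $T,\delta>0$ and numbers $t\in[1/T,T]$ with $|\E\ee^{\ii tQ_a}|\ge\delta$. By Lemma~\ref{lem:inverse}, deleting boundedly many further vertices from $Q^J$ leaves a sequence near a lattice. So the first alternative in the choice of $J_0$ occurred. We can therefore write $Q_a=\alpha P+U+\ell$, where $P$ is a regular integer form, $\|U\|=O(1)$, and $\ell$ is the affine part of $Q_a$.

Lemma~\ref{lem:arcs} gives $t\alpha=2\pi k/q+O(m^{-1/2})$ for a fixed $q$ and integers $k$. Since $\|P\|=O(\sqrt m)$,
\begin{align*}
tQ_a=2\pi kP/q+t\ell+\tilde U,\qquad\|\tilde U\|=O(1).
\end{align*}
By Lemma~\ref{lem:rational}(a), $t\ell$ is within bounded distance of $\pi/(2q)$ times an integer polynomial. Hence $Q_a$ is near a lattice, with spacing $\pi/(2qt)$.

\subsection{Proof of Proposition~\ref{prop:local}}\label{pf:local}
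We first prove \eqref{eq:factor} along an arbitrary sequence $t$. By passing to subsequences, we may assume that one of $|\E\ee^{\ii(tP+U)}|$ and $|\E\ee^{\ii tP}|$ is bounded away from zero, since the claim is clear if both tend to zero. Lemma~\ref{lem:arcs} then gives $tP=2\pi kP/q+X$, where $X=\tau P/\sqrt m$ and $\tau$ is bounded. Both $X$ and $X+U$ are diffuse. With $\psi:=\ee^{2\pi\ii kP/q}$, Lemmas~\ref{lem:rational}(b) and \ref{lem:clt} yield
\begin{align*}
\E\psi\ee^{\ii(X+U)}=\E\psi\,\E\ee^{\ii X}\,\E\ee^{\ii U}+o(1)=\E[\psi\ee^{\ii X}]\,\E\ee^{\ii U}+o(1),
\end{align*}
which is \eqref{eq:factor}. Apply it to $sU$ for a fixed real $s$. Fourier inversion on $[-\pi,\pi]$ and \eqref{eq:dom} give
\begin{align*}
\E[\mathbf{1}_{P=v}\ee^{\ii sU}]=\Pr(P=v)\,\E\ee^{\ii sU}+o(m^{-1/2}).
\end{align*}
This proves the statement about conditional laws, once $\Lambda$ is constructed.

By \eqref{eq:peaks}, $\sqrt m\Pr(P=v)$ is bounded uniformly in $v$. Pass to a subsequence on which it has a limit $p(v)$ for every $v\in\Z$. For fixed $t_0>0$, the kernel $H(v):=\int(1-|t|/t_0)_+\ee^{\ii tv}\,dt$ is nonnegative and summable, so
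\begin{align*}
\sum_vH(v)p(v)=\lim\sqrt m\int(1-|t|/t_0)_+\,\E\ee^{\ii tP}\,dt.
\end{align*}
By Lemma~\ref{lem:clt} and \eqref{eq:decay}, the range $|t|\le m^{-1/4}$ contributes $\sqrt{2\pi m}/\|P\|+o(1)$, which is bounded away from zero. By \eqref{eq:decay} and \eqref{eq:dom}, the rest contributes $O(t_0^{24})$. Taking $t_0$ small shows that $p(v_0)>0$ for some $v_0$.

Given $\delta>0$, take $q$ from Lemma~\ref{lem:arcs} with $U=0$. For each fixed integer $j$, the function $(\ee^{-\ii jqt}-1)\E\ee^{\ii tP}$ has supremum norm at most $2\delta+o(1)$. Inversion and \eqref{eq:dom} give $|p(v_0+jq)-p(v_0)|\le C\delta^{3/4}$, with $C$ independent of $j$ and $\delta$. For small $\delta$, it follows that $p>0$ on $v_0+q\Z$.

\subsection{Proof of Proposition~\ref{prop:unique}}\label{pf:unique}
\emph{The possible limits.} By the invariance principle \cite{moo}, replacing the signs in a diffuse sequence $U$ by independent standard Gaussians changes $\E\ee^{\ii tU}$ by $o(1)$ for each $t$. After a rotation, the Gaussian polynomial becomes $\E U+\sum_l[a_l(g_l^2-1)+b_lg_l]$, where $|a_1|\ge|a_2|\ge\cdots$ and $\sum_l(2a_l^2+b_l^2)=O(1)$. Pass to a subsequence on which the mean, the variance, and all $a_l,b_l$ converge. Since $a_l=O(l^{-1/2})$, the terms with $l>k$ have log characteristic function $-\frac{t^2}2\sum_{l>k}(2a_l^2+b_l^2)+O_t(k^{-1/2})$. Letting $k\to\infty$, we find that every limit has a characteristic function of the form
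\begin{align}
\exp\Big(\ii u_0t-\frac{s^2t^2}2\Big)\prod_l\frac{\ee^{-\ii a_lt}}{\sqrt{1-2\ii a_lt}}\exp\Big(-\frac{b_l^2t^2}{2(1-2\ii a_lt)}\Big),\label{eq:chaos}
\end{align}
with real parameters, $a_l\ne0$, and $\sum_l(a_l^2+b_l^2)<\infty$. Such a law is either a point mass or a convolution with an atomless law. This proves the first claim.

Expression \eqref{eq:chaos} is analytic off the imaginary axis. It is also bounded on $\{|\operatorname{Re}t|\ge\varepsilon,\ |\operatorname{Im}t|\le Y\}$ for any $\varepsilon,Y>0$. Indeed, the first factor is bounded there. A factor with $|a_l|Y\le1/4$ is a characteristic function analytic in the strip, so its modulus is at most its value at $\ii\operatorname{Im}t$, which is $\exp(O_Y(a_l^2+b_l^2))$. Each of the finitely many other factors is bounded, because its last exponent equals $-\ii b_l^2t/(4a_l)+O(1)$.

\emph{Poisson summation.} Let $\mathsf{l}$ be an independent standard logistic variable. Its characteristic function $\pi t/\sinh\pi t=\prod_{k\ge1}(1+t^2/k^2)^{-1}$ has the form \eqref{eq:chaos}, with each of the values $\pm1/(2k)$ occurring twice among the $a_l$. The hypothesis says that the distribution functions of $(\mathsf{l}-\mathsf{u})/\alpha$ and $(\mathsf{l}-\mathsf{u}')/\alpha'$ agree on a progression. It suffices to show that these two variables have the same law, since conjugating their characteristic functions gives the stated identity.

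After a common affine change, assume that the progression is $\Z$. Let $\chi_1,\chi_2$ be the two characteristic functions. They have the form \eqref{eq:chaos} and decay exponentially in the regions above. Put $D:=\chi_1-\chi_2$. The difference of the distribution functions is continuous, is $O(v^{-2})$, vanishes on $\Z$, and has Fourier transform $\ii D(t)/t$. Poisson summation gives
\begin{align*}
D(t)=-t\sum_{k\ne0}\frac{D(t+2\pi k)}{t+2\pi k}\qquad(0<t<1).
\end{align*}
The right side is analytic on the whole strip $|\operatorname{Re}t|<1$. By the identity theorem, $D$ stays bounded as $t$ approaches any point of the imaginary axis from the right.

\emph{Comparing singularities.} Let $a$ be one of the numbers $a_l$ in $\chi_1$ or $\chi_2$. For $j=1,2$, let $k_j\ge0$ be its multiplicity in $\chi_j$, and let $B_j$ be the sum of the corresponding $b_l^2$. Approach $t_a:=1/(2\ii a)$ along $1-2\ii at=\varepsilon(1-\ii\operatorname{sgn}a)$ with $\varepsilon\downarrow0$. This ray lies in the right half-plane. The product of the factors with $a_l\ne a$ has a finite nonzero limit, so
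\begin{align*}
|\chi_j(t)|=\Theta\big(\varepsilon^{-k_j/2}\exp(B_j/(16a^2\varepsilon))\big).
\end{align*}
At least one of these tends to infinity, while $D$ stays bounded. Therefore $\chi_1/\chi_2\to1$, which forces $k_1=k_2$ and $B_1=B_2$.

The two infinite products thus coincide, and $\chi_1/\chi_2=\exp(\ii c_1t+c_2t^2)$ for real $c_1,c_2$. This function equals $1$ at each $t_a$, and the logistic factor supplies infinitely many such points. Hence $c_1y+c_2y^2=0$ for infinitely many real $y$. So $c_1=c_2=0$ and $\chi_1=\chi_2$.

\section{Proof of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:clt}}\label{pf:clt}
We use the Stein--Tikhomirov method \cite{tikh}. Put $Y:=\tau X+U$, $\varphi(\tau):=\E\ee^{\ii Y}$, and $Z:=\frac12Mx+p$. Then $X=\sum_jx_jZ_j$, and neither $Z_j$ nor $\partial_jY$ involves $x_j$. Average over $\mathsf{x}_j$, and use $|\sin y-y\cos y|\le|y|^3/3$ and Khintchine's inequality. This gives
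\begin{align*}
\varphi'(\tau)=\ii\sum_j\E[\mathsf{x}_jZ_j\ee^{\ii Y}]=-\E[Z^{\top}\nabla Y\,\ee^{\ii Y}]+O\Big(\sum_j\|Z_j\|\,\|\partial_jY\|^3\Big).
\end{align*}
The error tends to zero, because $\max_j\|Z_j\|\to0$ and $\sum_j\|\partial_jY\|^2=O(1)$.

Write $\nabla Y=Nx+h$. The variable $Z^{\top}\nabla Y$ has mean $\frac12\operatorname{tr}(MN)+p^{\top}h=\Cov(X,Y)=\tau+o(1)$. Its variance is $O(\|MN\|_{\rm F}^2+|Mh|^2+|Np|^2)$. Under either assumption $Np=\tau Mp$, so the variance is $O(\|M\|_{\rm op}^2)$. Thus $\varphi'(\tau)=-\tau\varphi(\tau)+o(1)$ locally uniformly, and integration proves the lemma.

\subsection{Proof of Lemma~\ref{lem:inverse}}\label{pf:inverse}
For disjoint vertex sets $A,A'$, condition on all other covariates and apply \eqref{eq:box}. This gives
\begin{align}
\delta^4\le\E\prod_{i\in A}\cos^2h_i,\qquad h_i:=\sum_{j\in A'}\theta_{ij}(v_j-v'_j).\label{eq:start}
\end{align}

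\emph{Bounding the rows.} Fix an integer $r>4\delta^{-8}$, and put $L_0:=r+\log(2/\delta^4)$. Let $J$ be the set of vertices $i$ such that $\sum_j\sin^2(2k\theta_{ij})\ge L_0$ for every $k=1,\ldots,r$. Suppose that $|J|\ge r$. Take $A\subseteq J$ of size $r$, and let $A'$ be its complement. H\"older's inequality gives $\delta^4\le\max_{i\in A}\E\cos^{2r}h_i$. Now $\cos^{2r}h_i$ is a convex combination of the functions $\ee^{2\ii kh_i}$, $|k|\le r$, in which $k=0$ has weight at most $r^{-1/2}<\delta^4/2$. For $k\ne0$,
\begin{align*}
\E\ee^{2\ii kh_i}=\prod_{j\in A'}\cos^2(2k\theta_{ij})\le\ee^{r-L_0}=\delta^4/2.
\end{align*}
This is a contradiction, so $|J|<r$. With $q:=2\cdot r!$, every $i\notin J$ satisfies $\sum_j\langle q\theta_{ij}\rangle^2\le L_1:=q^2L_0$.

\emph{Bounding the total.} Let $b_{ij}\in[-\pi/2,\pi/2]$ be congruent to $q\theta_{ij}$ modulo $\pi$. Partition $V\setminus J$ into $A,A'$ so that $\Sigma:=\sum_{i\in A,j\in A'}b_{ij}^2$ is at least half the sum in the lemma. We must bound $\Sigma$ in terms of $\delta$.

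Put $\varepsilon:=\delta^4/4$, and let $0<p\le1/2$ be a constant chosen below. Average \eqref{eq:start} over subsets of $A'$ that contain each element independently with probability $2p$. Since $|\sin(qh/2)|\le q|\sin h|$, we obtain
\begin{align}
\delta^4\le\E\exp\Big(-q^{-2}\sum_{i\in A}\sin^2Y_i\Big),\qquad Y_i:=\sum_{j\in A'}b_{ij}\xi_j.\label{eq:thin}
\end{align}
Here the $\xi_j\in\{0,\pm1\}$ are independent and symmetric, with $\Pr(\xi_j\ne0)=p$.

We first show that the vector $Y$ is usually long. Put $T^2:=\varepsilon^2p\Sigma$, let $b_j$ be the $j$th column of $(b_{ij})$, and let $g$ be a standard Gaussian vector. Jensen's inequality with weights $|b_j|^2/\Sigma$ gives
\begin{align*}
\E\ee^{-|Y|^2/(2T^2)}=\E\ee^{\ii g\cdot Y/T}\le\E\exp\Big(-p\sum_j\big(1-\cos(g\cdot b_j/T)\big)\Big)\le\max_{j:\,b_j\ne0}\E\exp\Big(-\frac{1-\cos(s_jg_1)}{\varepsilon^2s_j^2}\Big),
\end{align*}
where $s_j:=|b_j|/T\le\sqrt{L_1}/T$. As $\Sigma\to\infty$, the last expression tends to $\E\ee^{-g_1^2/(2\varepsilon^2)}\le\varepsilon$. Thus $\Pr(|Y|\le T)\le2\varepsilon$ for large $\Sigma$.

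Next we control the reduction modulo $\pi$. Let $H(y):=\operatorname{sgn}(y)(|y|-2)_+$. For an absolute constant $C_1$, we have $y^2\le C_1(\sin^2y+yH(y))$. Put $Y_{ij}:=Y_i-b_{ij}\xi_j$, which has variance at most $pL_1$. Then
\begin{align*}
\E[Y_iH(Y_i)]&=\frac p2\sum_jb_{ij}\,\E[H(Y_{ij}+b_{ij})-H(Y_{ij}-b_{ij})]\\
&\le p\sum_jb_{ij}^2\Pr(|Y_{ij}|>2-\pi/2)\le6p^2L_1\sum_jb_{ij}^2.
\end{align*}
Choose $p\le\varepsilon^3/(12C_1L_1)$. By Markov's inequality, $\sum_iY_iH(Y_i)\le T^2/(2C_1)$ except with probability $\varepsilon$. So for large $\Sigma$, we have $\sum_i\sin^2Y_i\ge T^2/(2C_1)$ except with probability $3\varepsilon$. Now \eqref{eq:thin} gives $4\varepsilon\le3\varepsilon+\exp(-T^2/(2C_1q^2))$, which bounds $\Sigma$.

\subsection{Proof of Lemma~\ref{lem:arcs}}\label{pf:arcs}
Let $k_e$ be the quadratic coefficients of $P$, and let the integer $k$ bound their absolute values. Lemma~\ref{lem:inverse} and $\|U\|=O(1)$ give $\sum_{e\cap J=\emptyset}\langle q_0tk_e\rangle^2=O(1)$, where $q_0$ depends only on $\delta$ and $|J|$ is bounded. The sum includes $\Theta(m)$ edges of $P$, so one of them has $\langle q_0tk_e\rangle=O(m^{-1/2})$. Take $q:=2q_0\,k!$.

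\subsection{Proof of Lemma~\ref{lem:rational}}\label{pf:rational}
It suffices to prove each conclusion along a subsequence of any given subsequence. Substitute $x_j=1-2\xi_j$ with $\xi_j\in\{0,1\}$. Up to a constant of modulus one,
\begin{align*}
\psi=\exp\Big(\frac{2\pi\ii}q\sum_{i<j}b_{ij}\xi_i\xi_j+\ii\sum_j\omega_j\xi_j\Big),
\end{align*}
where $b_{ij}=b_{ji}\in\Z/q\Z$ and $\omega_j\equiv-2\ell_j\pmod{2\pi/q}$. Call $i,j$ \emph{twins} if $b_{il}=b_{jl}$ for all $l\notin\{i,j\}$. This says that exchanging $i$ and $j$ preserves the array $b$, so it is an equivalence relation. Write $\E_A$ for averaging over the variables in $A$.

\emph{Case 1: The number of classes tends to infinity.} We show that $\E\psi\ee^{\ii U}$ and $\E\psi$ both tend to zero, which settles (a) and (b). Fix $\varepsilon>0$. The set $H:=\{j:\|\partial_jU\|>\varepsilon\}$ has bounded size. Let $A$ be a set of bounded size disjoint from $H$. By the pigeonhole principle, there are $i,j\notin A\cup H$ that are not twins but satisfy $b_{ih}=b_{jh}$ for all $h\in A\cup H$. Hence $b_{il}\ne b_{jl}$ for some $l\notin A\cup H\cup\{i,j\}$.

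Regard $g:=\E_A\psi$ as a function of $(\xi_i,\xi_j,\xi_l)$, with the other variables fixed. The terms of the exponent that meet $A$ depend on $\xi_i,\xi_j$ only through their sum. Therefore
\begin{align*}
g(1,0,1)\,g(0,1,0)=\zeta\,g(0,1,1)\,g(1,0,0),\qquad\zeta:=\ee^{2\pi\ii(b_{il}-b_{jl})/q}\ne1.
\end{align*}
No nonzero constant function satisfies this homogeneous relation. By compactness of the unit sphere in $\mathbb{C}^8$, there is $c_q>0$ such that every solution has $|\E g|^2\le(1-c_q)\E|g|^2$, where the means are over the eight points. Adding $i,j,l$ to $A$ thus multiplies $\|\E_A\psi\|^2$ by at most $1-c_q$.

Start from $A=\emptyset$ and repeat this step $k$ times. Then $\|U-\E_AU\|^2\le3k\varepsilon^2$, so
\begin{align*}
\max(|\E\psi|,|\E\psi\ee^{\ii U}|)\le(1-c_q)^{k/2}+\varepsilon\sqrt{3k}.
\end{align*}
Choose $k$ large and then $\varepsilon$ small.

\emph{Case 2: The number of classes is bounded.} Now $b_{ij}$ depends only on the classes of $i$ and $j$. So the quadratic factor in $\psi$ depends only on the sums of the $\xi_j$ over the classes, taken modulo $2q$. By Fourier expansion on this finite group, $\psi$ is a combination, with bounded coefficients, of boundedly many functions
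\begin{align*}
\chi=\exp\Big(\ii\sum_j\omega'_j\xi_j\Big),\qquad\omega'_j\equiv-2\ell_j\pmod{\pi/q}.
\end{align*}
We may assume that for each of them, $s(\chi):=\sum_j\sin^2(\omega'_j/2)$ either is bounded or tends to infinity.

The squared moduli of the Fourier--Walsh coefficients of $\chi$ form the law of a random set that contains each $j$ independently with probability $\sin^2(\omega'_j/2)$. If $s(\chi)\to\infty$, the Fourier weight of $\chi$ on degrees at most $k$ therefore tends to zero for each fixed $k$. The total influence of $\ee^{\ii U}$ is at most $\sum_j\|\partial_jU\|^2=O(1)$, so its Fourier weight above degree $k$ is $O(1/k)$. Hence $\E\chi\ee^{\ii U}\to0$ and $\E\chi\to0$ for such $\chi$.

Under the hypothesis of (a), some $\chi$ must thus have bounded $s(\chi)$. Since $\langle2q\ell_j\rangle=\langle q\omega'_j\rangle\le\pi q|\sin(\omega'_j/2)|$, this proves (a). Under the hypothesis of (b), all $\omega'_j$ lie in $(\pi/q)\Z$. Each $\chi$ with bounded $s(\chi)$ then depends on a set $A$ of boundedly many variables. Diffuseness gives $\|U-\E_AU\|\to0$, and so $\E\chi\ee^{\ii U}-\E\chi\,\E\ee^{\ii U}\to0$. Summing over $\chi$ proves (b).

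\end{document}
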